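# Information Propagation Rules Characterize Symbolic Reasoning in Noisy Transformers at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Chen, Wang and Xu modelled a causal Transformer by rules that pass information between matching tokens and positions, and bounded the reasoning these rules achieve in $L$ layers. We prove that the rules also bound the Transformer itself, provided its attention outputs carry inverse-polynomial noise and its input may contain irrelevant sentences.

Consider any task that is invariant under renaming symbols and inserting irrelevant sentences, with bounded sentence length and boundedly many occurrences of each symbol. If erasing the tokens that $L$ rounds of the rules fail to deliver never changes the answer, then a single-head $L$-layer Transformer solves the task under constant worst-case noise. Otherwise there is $c>0$ such that, for infinitely many lengths $n$, every $L$-layer causal Transformer with at most $n^c$ heads fails under Gaussian or worst-case noise of size $n^{-c}$. Width, weights and feed-forward maps are unrestricted.

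In this model we obtain the exact depth of multi-step reasoning for every ordering of the facts. The limits $2^{L-1}-1$ and $(3^{L-1}-1)/2$ are exact for the worst and best orderings.

## 1 Introduction

How much reasoning fits into one forward pass? Tian et al. (2025) approached this question through information propagation rules, in which a position absorbs the contents of earlier positions that match its own. They showed that $L$ layers of these rules follow between $2^{L-1}-1$ and $(3^{L-1}-1)/2$ steps of a chain, depending on the order of the facts. They also built a wide Transformer that executes the rules, and observed that trained models prefer the predicted orders.

Their limit is a statement about the rules. A Transformer can attend by any criterion, average over the whole context, and use unrelated positions as scratch space. Any of these abilities might let it do better.

We prove that they do not, once attention outputs are slightly noisy and irrelevant sentences are allowed. There are three results, each allowing a small polynomial number of heads.

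1. **Hidden states.** Any finite pattern of sentences can be placed among irrelevant sentences so that, with high probability, the states of its tokens depend only on the pattern tokens that the rules deliver (Theorem 6.1).
2. **Tasks.** For the invariant tasks of Section 4, the rules determine exactly which are solvable at each depth (Theorem 6.2).
3. **Orderings.** For multi-step reasoning, a three-way splitting recursion gives the least sufficient depth for each order of the facts. With one layer fewer, accuracy on a suitable distribution is polynomially small (Theorem 6.3).

The lower bounds do not restrict the hidden dimension, so they apply in the large-dimension regime that Tian et al. consider.

## 2 Transformer and Noise

### 2.1 Transformer Architecture

Write $[n]=\{1,\dots,n\}$. An $L$-layer, $H$-head Transformer on inputs $x\in[N]^n$ starts from states $X_u^0=\mathrm{emb}(u,x_u)\in\mathbb R^d$. For $0\le l<L$ and $h\in[H]$ it computes

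$$
\mu_u^{l,h}=\frac{\sum_{v\le u}e^{\mathrm{sc}^{l,h}(X_u^l,X_v^l)}\,\mathrm{val}^{l,h}(X_v^l)}{\sum_{v\le u}e^{\mathrm{sc}^{l,h}(X_u^l,X_v^l)}},
\qquad
X_u^{l+1}=\mathrm{ff}^l\Big(X_u^l,\big(\mu_u^{l,h}+\xi_u^{l,h}\big)_{h\in[H]}\Big).
$$

Its output is a function of $X_n^L$. All maps are arbitrary measurable functions, and they and $d$ may depend on $n$ and $N$. Values are scaled so that $\|\mathrm{val}^{l,h}\|\le1$ in the Euclidean norm. This includes dot-product attention, positional encodings, residual connections and normalization.

### 2.2 Noise

The vectors $\xi_u^{l,h}$ are the noise. We consider two kinds, each of size $0<\eta\le1$.

- **Gaussian noise.** In a *run*, the vectors are independent with law $\mathcal N(0,\eta^2\mathrm{Id})$. The accuracy on an input is the probability of a correct output.
- **Worst-case noise.** A *run* may use any vectors with $\|\xi_u^{l,h}\|\le\eta$. The accuracy on an input is $1$ if every run is correct, and $0$ otherwise.

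Accuracy on a distribution is the expected accuracy on its inputs.

**Remark 2.1.** With unrestricted width and feed-forward maps, some noise is necessary for a lower bound. Uniform attention over one-hot encodings of the pairs $(v,x_v)$ reveals the whole input in one layer, under any worst-case noise below $1/(2n)$.

## 3 Informal Theorems

Suppose a position has collected one fragment of a reasoning problem, and an earlier position has collected another. If the fragments share a symbol or a sentence, attention can join them.

If they share neither, the earlier fragment can be surrounded by many irrelevant fragments of the same shape. A noisy head effectively reads only a few positions. So if the later positions are much fewer than the irrelevant fragments, all of them miss the relevant one.

**Theorem 3.1 (Informal Theorem 6.2).** *For a task invariant under renaming and irrelevant sentences, with bounded sentences and symbol repetitions, $L$ noisy layers with few heads suffice exactly when $L$ rounds of matching collect everything the answer depends on.*

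## 4 Symbolic Reasoning Tasks

Fix integers $w\ge w'\ge1$. A *context* is a list of sentences of $w$ tokens each, followed by a final sentence of $w'$ tokens, called the *question*. Each token carries a symbol, which is a positive integer.

To *erase* a token is to replace its symbol by a new one used nowhere else. For a set $A$ of positions, $x|_A$ denotes $x$ with all tokens outside $A$ erased.

**Definition 4.1.** A *symbolic task* consists of a family $\mathcal C$ of sentence lists and an answer map $F$. Its inputs are the members of $\mathcal C$ followed by any question. The answer is either a label from a fixed finite set or a symbol of the input. We require the following.

1. For some constant $\Delta$, no symbol occurs more than $\Delta$ times in a member of $\mathcal C$.
2. $\mathcal C$ is closed under renaming symbols, erasing tokens, deleting sentences, and interleaving two members with disjoint symbols.
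3. $F$ commutes with renaming symbols.
4. $F(x)$ is unchanged when a member of $\mathcal C$ sharing no symbol with $x$ is interleaved with the sentences before the question.

**Example 4.2 ($k$-step reasoning).** Let $w=2$ and $w'=1$, and let $\mathcal C$ consist of lists of pairs that form disjoint directed chains. Given the question $a_0$, the answer is $a_k$ if the list contains $(a_0,a_1),\dots,(a_{k-1},a_k)$, and "none" otherwise. In the first case, the *order* $\sigma$ of the input is the order in which these $k$ pairs are written.

Other examples, on fact lists satisfying conditions 1 and 2, include testing whether two symbols are connected, detecting a cycle through the question, and evaluating a connected relational query anchored at the question.

## 5 Rules of Information Propagation

Two positions are *linked* if they carry the same symbol or lie in the same sentence. In particular, each position is linked to itself. Two sets of positions *match* if a member of one is linked to a member of the other. The rules assign index sets to a context $x$ as follows.

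- **Initial setup.** $I_i^0=\{i\}$.
- **Causal matching.** $I_i^{l+1}$ is the union of all $I_j^l$ such that $j\le i$ and $I_j^l$ matches $I_i^l$.

The case $j=i$ is the residual connection. Thus $i\in I_i^l\subseteq I_i^{l+1}\subseteq[i]$.

These are the two matching mechanisms of Tian et al., extended to sentences of any fixed length and allowed in both directions in every layer. Lemma C.1 shows that on chains they have the same forward reach as the original rules.

## 6 Main Theorems

We first describe the irrelevant sentences. Their distribution does not depend on the Transformer.

**Planted contexts.** Let $p$ be a context with $T$ tokens and $m\ge2$ sentences, called the *pattern*. Let $R\ge2T$ be an integer.

- Take one *planted copy* of $p$. For every $1\le g<m$ and $A\subseteq[gw]$, also take $R^{m-g}$ copies of the first $g$ sentences of $p$. These are the *decoys of type $(g,A)$*.
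- Write blocks $1,\dots,m$ in succession. Block $g$ lists sentence $g$ of every copy that has one, in uniformly random order. Let $n$ be the total length.
- Give each copy a *shared symbol* for each symbol of $p$ and a *private symbol* for each position of $p$. Draw all these symbols uniformly without replacement from $[n^2]$.
- A copy *shows* $z\subseteq[T]$ if its token $i$ carries its shared symbol for $p_i$ when $i\in z$, and its private symbol otherwise. Each decoy of type $(g,A)$ shows $A$ or $\varnothing$ according to an independent fair coin.

Let $x(z)$ be the resulting context when the planted copy shows $z$. All $2^T$ contexts use the same random choices. Put $\kappa=T2^{T+1}$. At most $2^{T+1}R^{m-g}$ copies reach block $g$, so

$$
n\ge R^{m-1},\qquad \text{blocks } g,\dots,m \text{ contain at most } \kappa R^{m-g} \text{ positions}. \tag{1}
$$

The construction needs at most $2Tn\le n^2$ symbols.

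**Theorem 6.1 (Hidden states follow the rules).** *There is an absolute constant $C$ with the following property. Consider any $L$-layer, $H$-head Transformer on $[n^2]^n$ with noise of size $\eta$, of either kind. Let $0<\delta<1$, and suppose*

$$
R\ge\left(\frac{2^TLH\log_2 n}{\eta\delta}\right)^{CL^3}. \tag{2}
$$

*Then there is a jointly distributed family of runs, one on each $x(z)$, such that:*

1. *Given all the contexts, the law of the run on $x(z)$ depends only on $x(z)$. For Gaussian noise it is the law in Section 2.2.*
2. *With probability at least $1-\delta$, for all $i\in[T]$ and $l\le L$, the layer-$l$ state of planted token $i$ depends on $z$ only through $z\cap I_i^l(p)$.*

The proof, in Appendix A, first replaces each noisy head by a few hard selections. Their outcomes have small average sensitivity. A planted fragment that does not match a receiver is exchangeable with many decoys, so it rarely affects the receiver's top candidates. An induction over layers then yields exactly the sets $I_i^l$.

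**Theorem 6.2 (Characterization).** *Fix a symbolic task and $L\ge1$.*

*(a) Suppose $F(x)=F(x|_{I_n^L(x)})$ for every input $x$, where $n$ is its length. Then there is $\eta_0>0$ such that, for all $n,N\ge2$, some single-head $L$-layer Transformer has the following guarantee on every input in $[N]^n$. Its accuracy is $1$ under worst-case noise at most $\eta_0$, and at least $1-1/n$ under Gaussian noise at most $\eta_0/\sqrt{\log(nN)}$.*

*(b) Otherwise there is $c>0$ such that, for infinitely many $n$, some distribution on inputs in $[n^2]^n$ has the following property. Every $L$-layer Transformer with at most $n^c$ heads and noise at least $n^{-c}$, of either kind, has accuracy at most $\frac12+n^{-c}$.*

For $k$-step reasoning the criterion becomes explicit. Give the pair $(a_{g-1},a_g)$ index $g$ and the question index $0$. A *segment* is a set of consecutive indices. Its *latest* index is the one whose sentence is written last.

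Call a segment *$0$-coverable* if it has at most one index. Call it *$(l+1)$-coverable* if it is a concatenation $J_1J_2J_3$ of possibly empty $l$-coverable segments, with its latest index, if any, in $J_2$. Define

$$
L(\sigma)=1+\min\{l:\{0,\dots,k\}\text{ is $l$-coverable}\}.
$$

**Theorem 6.3 (Every ordering).** *Fix $k,L\ge1$ and an order $\sigma$ for $k$-step reasoning.*

*(a) If $L\ge L(\sigma)$, the guarantee of Theorem 6.2(a) holds on all inputs of order $\sigma$.*

*(b) If $L<L(\sigma)$, put $c=1/(4CkL^3)$. For infinitely many $n$, there is a distribution on inputs of order $\sigma$ in $[n^2]^n$ on which every $L$-layer Transformer with at most $n^c$ heads and noise at least $n^{-c}$, of either kind, has accuracy at most $n^{-c}$.*

**Corollary 6.4.** *In the sense of Theorem 6.3:*

1. *$L$ layers solve every order if and only if $k\le2^{L-1}-1$. Beyond this value, both the sorted and the reversed order fail.*
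2. *$L$ layers solve some order if and only if $k\le(3^{L-1}-1)/2$.*
3. *Three layers solve a four-step order if and only if the third fact is written after the second and the fourth.*

These statements are proved in Appendices B and C.

## 7 Discussion

The orders in Corollary 6.4(3) are the canonical sequences of Tian et al. Their trained three-layer model reached about 90% accuracy on these orders and about 20% on the others. Theorem 6.3 shows that the same boundary limits every sufficiently noisy three-layer model with few heads, on long contexts with suitable distractors. It does not predict the accuracies at their short input lengths.

The lower bounds use irrelevant sentences that become scarcer toward the question. For $k$-step reasoning, the inputs are therefore unions of disjoint chains, like the truncated sequences in Appendix C of Tian et al. We do not claim the same bounds for uniformly shuffled inputs, or under a promise that all pairs form one chain. We also leave open whether a bound on width and precision can replace the noise. The exponent $c$ has not been optimized.

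## 8 Construction of the Transformer

The following is a noise-tolerant counterpart of the construction of Tian et al.

**Proposition 8.1.** *Fix $w,\Delta,L$. There is $\eta_0>0$ such that, for all $n,N\ge2$, a single-head $L$-layer Transformer computes $\{(v,x_v):v\in I_n^L\}$ on every context in $[N]^n$ whose symbols occur at most $\Delta+w$ times. It has the two accuracy guarantees of Theorem 6.2(a).*

*Proof.* Each position is linked to at most $\Delta+2w$ positions. By induction, $I_u^l$ lies within $(3^l-1)/2$ links of $u$. Hence any $v$ whose set matches $I_u^l$ lies within $3^l$ links of $u$. Put $Q=3(\Delta+2w)^{3^L}$.

Use one coordinate for each position–symbol pair, each symbol and each sentence number. The state at $u$ is the indicator vector of those occurring in $I_u^l$. It has at most $Q$ ones. The value is this vector divided by $\sqrt Q$. The score is $\ln(4Qn)$ for matching sets and $0$ otherwise.

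Each matching position receives weight at least $1/(2Q)$. The others together receive at most $1/(4Q)$. So coordinates belonging to $I_u^{l+1}$ are at least $1/(2Q^{3/2})$ in the attention output, and all other coordinates are at most $1/(4Q^{3/2})$.

Thresholding midway recovers the next state whenever every noise coordinate has absolute value below $1/(8Q^{3/2})$. This gives the worst-case guarantee. The Gaussian guarantee follows from a union bound over at most $3Ln^2N$ coordinates. ∎

For chains, the score is a dot product in these coordinates. Regard tokens as edges joining symbols to sentences. This graph is a forest and each $I_u^l$ is a subtree. The number of common symbols, plus common sentences, minus common tokens is therefore $1$ for matching sets and $0$ otherwise.

## 9 Related Work

Tian et al. (2025) introduced the rules, the binary and ternary bounds for them, and the recursive order attaining the ternary bound. Our contribution is the converse for noisy Transformers, for general symbolic tasks. X. Chen et al. (2024) documented the effect of premise order in language models.

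Sanford et al. (2024) solve the $k$-hop induction task with $\lfloor\log_2k\rfloor+2$ layers. They prove an $\Omega(\log k)$ lower bound conditional on a conjecture in massively parallel computation. L. Chen et al. (2024) prove an unconditional polynomial width lower bound for a sequential composition task. Their theorem needs no noise, whereas ours needs no width bound, so neither implies the other. We borrow their idea of making later input blocks much smaller than earlier ones. Ye et al. (2025) prove a $3^L$ capacity for connectivity in unmasked disentangled Transformers with nonnegative weights. These results concern particular tasks, and do not determine depth as a function of the order.

Exact characterizations are known for formal languages over a fixed alphabet, such as that of masked hard attention by Yang et al. (2024). Here the vocabulary and the model grow with the input.

The proof draws on several established ideas. Hao et al. (2022) simulated hard attention by bounded-depth circuits. Rossman (2008, 2014) used low sensitivity to control how such circuits depend on a subgraph planted in a random background. Our hiding argument adapts that method to causal blocks and to an exact layer count. Approximating an average by samples is Maurey's empirical method. The Gaussian part of Lemma A.1 is an instance of the rejection sampler of F. Chen et al. (2026); we include a proof of the case needed.

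# Appendix

## A Proof of Theorem 6.1

### A.1 Simulating a noisy average

**Lemma A.1.** *Let $0<\gamma<1$. Suppose we receive $O(\eta^{-2}\log^5(2/(\eta\gamma)))$ independent samples from an unknown distribution on the unit ball of $\mathbb R^d$ with mean $\mu$. There are randomized procedures that return, respectively:*

1. *a vector within $\eta$ of $\mu$, except with probability $\gamma$;*
2. *a vector whose law is within total variation distance $\gamma$ of $\mathcal N(\mu,\eta^2\mathrm{Id})$.*

*The implied constant is absolute.*

*Proof.* Let $\lambda\ge128$ be an integer of size $C'\log(2/(\eta\gamma))$, with $C'$ a large constant. An *estimate* is the mean of $r=\lceil16\lambda^3/\eta^2\rceil$ fresh samples. Its expected distance from $\mu$ is at most $r^{-1/2}$. By the bounded differences inequality, the distance exceeds $r^{-1/2}+t$ with probability at most $e^{-rt^2/2}$. Taking $t=\eta/(2\lambda)$, an estimate is within $\eta/\lambda$ of $\mu$ except with probability $e^{-\lambda}$. This proves part 1.

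For part 2, draw an estimate $\hat\mu$ and fix any value of it within $\eta/\lambda$ of $\mu$. Put $\nu=(\mu-\hat\mu)/\eta$. It suffices to sample approximately from $\mathcal N(\nu,\mathrm{Id})$, multiply by $\eta$ and add $\hat\mu$. Relative to $G\sim\mathcal N(0,\mathrm{Id})$, this law has density $e^{\theta(G)}$, where

$$
\theta(G)=\langle G,\nu\rangle-\tfrac12\|\nu\|^2 .
$$

From two fresh estimates $\mu',\mu''$, form $\nu'=(\mu'-\hat\mu)/\eta$, $\nu''=(\mu''-\hat\mu)/\eta$ and

$$
W=\langle G,\nu'\rangle-\tfrac12\langle\nu',\nu''\rangle .
$$

Then $\mathbb E[W\mid G]=\theta(G)$. Let $\bar W$ be $W$ clipped to $[-\frac12,\frac12]$, and put $\bar\theta(G)=\mathbb E[\bar W\mid G]$.

A *trial* draws $G$ and tosses a Poisson$(1)$ number of coins. Each coin has heads probability $\bar W+\frac12$, computed from fresh estimates. The trial accepts if all coins are heads. Given $G$, this has probability $e^{\bar\theta(G)-1/2}\ge1/e$. The first accepted $G$ therefore has density proportional to $e^{\bar\theta}$.

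Except with probability $2e^{-\lambda}$, both $\|\nu'\|$ and $\|\nu''\|$ are at most $2/\lambda$. The Gaussian tail bound then gives

$$
\Pr[W\ne\bar W]\le2e^{-\lambda}+2e^{-\lambda^2/128}\le4e^{-\lambda}.
$$

Both norms are always at most $2/\eta$, so $\|W\|_{L^4}\le5/\eta^2$. By Jensen and Cauchy–Schwarz,

$$
\|\theta-\bar\theta\|_{L^2}\le\|W-\bar W\|_{L^2}\le8\eta^{-2}e^{-\lambda/4}.
$$

Also $\|e^\theta\|_{L^2},\|e^{\bar\theta}\|_{L^2}\le2$, and $|e^\theta-e^{\bar\theta}|\le|\theta-\bar\theta|(e^\theta+e^{\bar\theta})$. Thus $\|e^\theta-e^{\bar\theta}\|_{L^1}\le32\eta^{-2}e^{-\lambda/4}$. This also bounds the total variation distance after normalization.

Finally, stop and return $0$ if more than $\lambda$ trials are needed or a trial needs more than $\lambda$ coins. This has probability $e^{-\Omega(\lambda)}$. The total error is at most $\gamma$, and at most $(2\lambda^2+1)r$ samples are used. ∎

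### A.2 Selection machines

A *selection machine* with $K$ selectors assigns a *record* $\rho_u^l$ to each position and layer, starting from $\rho_u^0=(u,x_u)$. For every layer $l$, selector $e\in[K]$ and possible record $\alpha$, it has a fixed strict ranking of all possible layer-$l$ records.

The *winner* $v_e$ for $u$ is the position $v\le u$ whose record is highest in the ranking attached to $(l,e,\rho_u^l)$. The next record is

$$
\rho_u^{l+1}=(\rho_u^l,\rho_{v_1}^l,\dots,\rho_{v_K}^l).
$$

A record begins with its own position. Over the vocabulary $[n^2]$, every record up to layer $L$ fits in $\beta=(K+1)^L\lceil3\log_2n\rceil$ bits.

**Lemma A.2.** *For every Transformer and $0<\gamma<1$, there is a random selection machine with $K=O(H\eta^{-2}\log^5(2/(\eta\gamma)))$, together with random maps from records to states, chosen independently of the input. On each input, the resulting states can be coupled with a run of the Transformer so that they agree except with probability $nHL\gamma$.*

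*Proof.* At layer $0$ use the embedding. Suppose layer-$l$ states have been defined as functions of records.

Give each head one selector for each sample required by Lemma A.1. This selector ranks records by the head's score plus a standard Gumbel variable. The variables are independent over layers, selectors and ordered pairs of positions. Break ties arbitrarily.

Given the layer-$l$ states, the Gumbel-max identity shows that the winners are independent samples from the corresponding softmax distributions. Apply Lemma A.1 to their values, using fresh randomness at every position and head, and then apply $\mathrm{ff}^l$. Once all randomness is fixed, the new state is a function of the new record.

Each of the $nHL$ head evaluations contributes error at most $\gamma$. For worst-case noise, use the noiseless run whenever some estimate is too far from its mean. ∎

Fix a selection machine. A *shortlist of length $D$* is specified by a layer $l<L$, a selector $e$, a position $u$ and a set $P$ of positions. Its value is $\rho_u^l$ followed by the $D$ highest layer-$l$ records in $P$, under the ranking attached to $(l,e,\rho_u^l)$. If $|P|<D$, all are listed. A single record is the case $D=1$, $P=\varnothing$.

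We use Boppana's theorem (1997) in the following form. For an absolute constant $C_0$, if $f$ is computed by an unbounded fan-in AND/OR circuit with negations, of depth $t$ and size at most $M\ge2$, then

$$
\sum_q\Pr_b\big[f(b)\ne f(b^{\oplus q})\big]\le(C_0\log_2M)^t .
$$

Here $b$ is uniform, $b^{\oplus q}$ is $b$ with bit $q$ flipped, and negations do not count toward depth. We call the summands *influences*, also when $f$ is not Boolean.

**Lemma A.3.** *Suppose the input is a function of a bit string, with each token depending on at most one bit. The total influence of a shortlist of length $D$ is at most*

$$
S(D)=(C_1D\beta)^{L+2},
$$

*where $C_1$ is absolute.*

*Proof.* For each possible record $\alpha$, let $E_\alpha$ say that the position named first in $\alpha$ has record $\alpha$. At layer $0$, this is a constant or a literal.

Consider $\alpha=(\alpha_0,\dots,\alpha_K)$ with all named winners at or before the position of $\alpha_0$. Then $E_\alpha$ is the conjunction of all $E_{\alpha_e}$ and of $\neg E_{\alpha'}$ for every $\alpha'$, at or before that position, that outranks some $\alpha_e$ in the ranking attached to $(l,e,\alpha_0)$. So each layer needs one level of at most $2^\beta$ AND gates.

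In the same way, each of the at most $2^{(D+1)\beta}$ values of a shortlist is recognized by one further AND gate. It requires the listed records and excludes every unlisted record in $P$ that would outrank a listed candidate. Each bit of the shortlist is an OR of these gates.

Each bit therefore has a circuit of depth at most $L+1$ and size $2^{O(D\beta)}$. Apply Boppana's theorem and sum over the $(D+1)\beta$ bits. ∎

### A.3 Hiding an unmatched fragment

**Lemma A.4.** *Let $g<m$, $A\subseteq[gw]$ and $B\subseteq[T]$, where $A$ and $B$ do not match in $p$. For any shortlist $\Lambda$ of length $D$, specified in advance,*

$$
\Pr\big[\Lambda(x(A\cup B))\ne\Lambda(x(B))\big]\le S(D)/R^{m-g}.
$$

*Proof.* Put $r=R^{m-g}$, and let $b_1,\dots,b_r$ be the coins of the decoys of type $(g,A)$. Add a fair coin $b_0$ deciding whether the planted copy shows $A\cup B$ or $B$. Let $\omega$ denote all other random choices. For each $\omega$, every token depends on at most one coin. By Lemma A.3, the $r+1$ influences sum to at most $S(D)$.

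Fix $q\in[r]$. Between the planted copy and decoy $q$, exchange:

- the locations of the sentences meeting $A$;
- the private symbols of the tokens in those sentences;
- the shared symbols for the pattern symbols occurring in $A$.

This preserves the law of $\omega$. Since $A$ and $B$ do not match, no planted token of $B$ moves or changes its symbol. The effect on the context is therefore exactly that of exchanging $b_0$ and $b_q$.

Hence all $r+1$ coins have the same expected influence. The expected influence of $b_0$ is the probability in the statement. ∎

### A.4 Induction over layers

Here all index sets refer to $p$. The *owner* $o(u)\in\{0,\dots,T\}$ of a position $u$ is the last planted token at or before $u$ in the same block. It is $0$ if there is none. Set $I_0^l=\varnothing$.

**Proposition A.5.** *Fix a selection machine and $D\ge1$. Except with probability*

$$
Lm\kappa\left(\frac{2^TS(1)}{D}+\frac{K4^TS(D)}{R}\right), \tag{3}
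$$

*for every position $u$ and $l\le L$, the record $\rho_u^l(x(z))$ depends only on $z\cap I_{o(u)}^l$.*

*Proof.* Call $v$ *live at layer $l$* if $\rho_v^l(x(z))$ is not constant in $z$. We use two events, each required for all $l<L$ and $g<m$.

**Event 1.** Block $g$ has fewer than $D$ live positions at layer $l$.

By causality, a record in block $g$ depends only on $z\cap[gw]$. So at a live position the records on $x(A)$ and $x(\varnothing)$ differ for some $A\subseteq[gw]$. Lemma A.4 with $B=\varnothing$, together with (1), bounds the expected number of live positions by $\kappa2^TS(1)$. Markov's inequality gives the first term of (3).

**Event 2.** For every position $u$ after block $g$ and every selector, the layer-$l$ shortlist $\Lambda$ of length $D$ drawn from block $g$ satisfies

$$
\Lambda(x(A\cup B))=\Lambda(x(B))
$$

for all non-matching $A\subseteq[gw]$ and $B\subseteq[T]$.

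There are at most $\kappa R^{m-g-1}$ such positions, $K$ selectors and $4^T$ pairs of sets. Lemma A.4 gives the second term of (3).

Assume both events hold. The assertion is immediate for $l=0$. Suppose it holds for some $l<L$. Fix a position $u$ with owner $j$, and fix a selector. Call $v\le u$ *permitted* if it is not live at layer $l$ or if $I_{o(v)}^l\subseteq I_j^{l+1}$. We claim that the winner is permitted for every $z$.

Suppose instead that $v$ wins on $x(z)$, is live, and has owner $i$ with $I_i^l\not\subseteq I_j^{l+1}$. In particular $i\ne0$.

If $u$ and $v$ were in the same block, then $i\le j$ would be tokens of one sentence. Their sets would match, giving $I_i^l\subseteq I_j^{l+1}$. So $v$ lies in an earlier block $g$. Then either $j=0$ or $i<j$. In both cases $I_i^l$ does not match $I_j^l$, and hence these sets are disjoint. Also $I_i^l\subseteq[gw]$.

Put $A=z\cap I_i^l$ and $B=z\cap I_j^l$. By the induction hypothesis, passing from $x(z)$ to $x(A\cup B)$ preserves the records of $u$ and $v$. It also preserves every record that is not live. So on $x(A\cup B)$, only live positions of block $g$ can outrank $v$. By Event 1, the record of $v$ appears in $\Lambda(x(A\cup B))$.

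For every $A'\subseteq I_i^l$, Event 2 gives

$$
\Lambda(x(A'\cup B))=\Lambda(x(B))=\Lambda(x(A\cup B)).
$$

Records contain their positions, so $\rho_v^l(x(A'\cup B))$ is the same for all such $A'$. By the induction hypothesis, these inputs realize every value of $\rho_v^l$. Thus $v$ is not live, a contradiction.

The winner is therefore always the highest-ranked permitted position. The set of permitted positions does not depend on $z$. Their records, and the record of $u$, depend only on $z\cap I_j^{l+1}$. The same is then true of the winner's record. This holds for every selector, and so for $\rho_u^{l+1}$. ∎

### A.5 Choice of parameters

Let $U=2^TLH\log_2n/(\eta\delta)$. Apply Lemma A.2 with $\gamma=\delta/(2^{T+1}nHL)$. Then

$$
K,\ \kappa,\ m\le U^{O(1)},\qquad \beta\le U^{O(L)},\qquad S(1)\le U^{O(L^2)}.
$$

Take $D=\lceil4Lm\kappa2^TS(1)/\delta\rceil$. Then $D\le U^{O(L^2)}$ and $S(D)\le U^{O(L^3)}$. For a large enough absolute constant $C$, condition (2) makes (3) at most $\delta/2$.

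Use one random machine on all the contexts $x(z)$, and couple its states on each with a run as in Lemma A.2. These runs satisfy assertion 1. All $2^T$ couplings succeed except with probability $\delta/2$. Planted token $i$ has owner $i$, so Proposition A.5 gives assertion 2. ∎

## B Proof of Theorem 6.2

**(a)** Use Proposition 8.1. The output map fills the positions outside $I_n^L$ with distinct new symbols and evaluates $F$. By hypothesis, $F(x)=F(x|_{I_n^L})$. This common answer is a label or a symbol occurring in $I_n^L$, so it does not depend on the filling.

**(b)** Choose an input $p$, with $T$ tokens and $m$ sentences, such that $F(p)\ne F(p|_I)$ for $I=I_T^L(p)$. The set $I$ contains the whole question, so $m\ge2$.

By condition 2 of Definition 4.1, every $x(z)$ is an input of the task. By conditions 3 and 4, $F(x([T]))\ne F(x(I))$.

Set $c=1/(4C(m-1)L^3)$ and $\delta=n^{-c}/2$. If $H\le n^c$ and $\eta\ge n^{-c}$, the right side of (2) is at most $n^{3/(4(m-1))+o(1)}$. By (1), $R\ge(n/\kappa)^{1/(m-1)}$. So (2) holds for all large $R$.

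By Theorem 6.1, the outputs on $x([T])$ and $x(I)$ agree with probability at least $1-\delta$. When they agree, at least one is wrong. The accuracy on the equal mixture of these two input distributions is therefore at most $(1+\delta)/2$. ∎

## C Proofs of Theorem 6.3 and Corollary 6.4

We use two properties of coverable segments.

- A concatenation of two $l$-coverable segments is $(l+1)$-coverable: take the one containing the latest index as $J_2$.
- A subsegment of an $l$-coverable segment is $l$-coverable. This follows by induction. If it contains the latest index, it inherits the splitting. Otherwise it lies on one side of that index and meets at most two pieces.

Let $p_\sigma$ consist of the $k$ pairs in order $\sigma$, followed by $a_0$. It has $T=2k+1$ tokens and $m=k+1$ sentences. Let $s_g,t_g$ be the first and second positions of pair $g$, and let $t_0=T$.

**Lemma C.1.** *The following are equivalent.*

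1. *$L\ge L(\sigma)$.*
2. *On $p_\sigma$, the rules of Tian et al., namely pairing in the first layer and value matching thereafter, deliver $a_k$ to the last position in $L$ layers.*
3. *$I_T^L(p_\sigma)=[T]$.*
4. *$t_k\in I_T^L(p_\sigma)$.*

*Proof.* The links between distinct positions of $p_\sigma$ form the path

$$
t_0,\ s_1,\ t_1,\ \dots,\ s_k,\ t_k .
$$

Each $I_i^l$ is a subpath containing $i$. Hence (3) and (4) are equivalent.

*(1) implies (2).* We claim that all values of an $l$-coverable segment with latest index $g$ reach $t_g$ in $l+1$ layers. Pairing gives the case $l=0$. For the inductive step, $t_g$ holds $J_2$. Each nonempty side piece is held at an earlier position and shares a value with $J_2$, so value matching delivers it.

*(2) implies (4).* Every transmission under those rules is between matching sets. By induction, their index sets are contained in ours. The symbol $a_k$ occurs only at $t_k$.

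*(4) implies (1).* Put $J_i^l=\{g:t_g\in I_i^l\}$. We show that this segment is $(l-1)$-coverable for $l\ge1$.

The set $I_i^1$ consists of $i$ and those of its neighbours that are written earlier. It could contain two $t$-positions only if $i=s_g$ and $t_g$ preceded $s_g$, which is impossible. This proves the case $l=1$.

In the next layer, the part added on the left of $I_i^l$ lies in a single matching set, namely one extending farthest left. The same holds on the right. Thus $J_i^{l+1}=J'J_i^lJ''$, with all three pieces $(l-1)$-coverable.

If $i=t_g$, the latest index is $g$, which lies in the middle piece. If $i=s_g$, causality excludes $t_g$ from $I_i^{l+1}$, so $J''$ is empty and there are only two pieces. In both cases $J_i^{l+1}$ is $l$-coverable.

Finally, (4) gives $J_T^L=\{0,\dots,k\}$. ∎

*Proof of Theorem 6.3.* For (a), inserting sentences can only enlarge the index sets of the original tokens. By Lemma C.1, the last position collects all $k$ relevant pairs. Proposition 8.1 lets the output map read off $a_k$.

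For (b), plant $p_\sigma$ and use the distribution of $x([T])$. Every such context is an input of order $\sigma$. Put $I=I_T^L(p_\sigma)$ and $\delta=n^{-c}/2$. As in Appendix B, condition (2) holds for large $R$. So the outputs on $x([T])$ and $x(I)$ agree except with probability $\delta$.

By Lemma C.1, $t_k\notin I$. The correct answer for $x([T])$ therefore does not occur in $x(I)$. Given $x(I)$, symmetry makes this answer uniform over the at least $n^2-n$ absent symbols. By assertion 1 of Theorem 6.1, it is conditionally independent of the run on $x(I)$. The accuracy is thus at most

$$
\delta+\frac1{n^2-n}\le n^{-c}
$$

for large $R$. ∎

*Proof of Corollary 6.4.*

(1) Repeated halving shows that every segment with at most $2^l$ indices is $l$-coverable. In the sorted and reversed orders, every segment has its latest index at an end. One side piece is then always empty, so an $l$-coverable segment has at most $2^l$ indices. Apply this to the $k+1$ indices, with $l=L-1$.

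(2) An $l$-coverable segment has at most $3^l$ indices. If it contains $0$, its latest index is its left end, so $J_1$ is empty. By induction its size is then at most

$$
1+\sum_{j=0}^{l-1}3^j=\frac{3^l+1}{2}.
$$

For equality, follow $0$ by segments of sizes $1,3,\dots,3^{l-1}$. Order each recursively with its middle third written last, as in Tian et al. The segment of size $3^j$ is $j$-coverable, so successive concatenation makes the whole $l$-coverable. Smaller $k$ follow by taking subsegments.

(3) In a splitting of $\{0,\dots,4\}$ into $1$-coverable pieces, $J_1$ is empty, $|J_2|\le2$ and $|J_3|\le3$. Hence $J_2=\{0,1\}$ and $J_3=\{2,3,4\}$. The first is always $1$-coverable. The second is $1$-coverable exactly when its latest index is $3$. ∎
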